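# Convergence of independent adaptive learners: a correction and an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits a theorem of Melo and Lopes [7], according to which independent adaptive learners converge with probability 1 in weakly acyclic games under any GLIE exploration policy. The theorem is false as stated, so it cannot be proved at that strength. We prove its conclusion under three additional hypotheses: samples contain at least two plays, exploration probabilities are of a common order, and their squares are summable. Counterexamples show that none of the three can be dropped. The first two already give convergence in probability. The proof uses only elementary estimates and the Borel–Cantelli lemma, and its memory requirement does not depend on the game.

## 1 Introduction

A basic question about learning in games is how little the players need to know in order to reach an equilibrium. Claus and Boutilier [3] contrast joint-action learners, who see what the others do, with independent learners, who see only their own actions and payoffs. For the first kind, Young [10] introduced adaptive play, in which each player best-responds to a sample of $K$ of the last $m$ plays. He proved that it converges in weakly acyclic games when $K/m$ is small enough.

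Melo and Lopes [7] proposed a version for independent learners. Their main theorem asserts convergence with probability 1 (w.p.1) whenever the policies are greedy in the limit with infinite exploration (GLIE). Their argument fixes the exploration rate, invokes Young's results on stationary distributions, and then lets the rate vanish. It has two gaps. First, an independent learner who does not explore can only repeat an action it remembers, so Young's results concern a different process. Second, concentration of the distribution at each late time does not imply convergence of sample paths.

The closest rigorous work that we know is by Josephson and Matros [5], who study the same process, with a constant exploration rate, as a model of imitation. They show that, as this rate tends to zero, long-run play concentrates on minimal sets closed under better replies. Marden et al. [6] analyze other payoff-based rules in weakly acyclic games. Robles [8] and Chapman et al. [2] treat decaying rates, for other processes, through the ergodic theory of inhomogeneous Markov chains.

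In this paper we refute the theorem of [7] and prove a corrected version. The proof rests on one observation: a single exploration can move the players along an edge of the best response graph, whereas two explorations close in time are needed to dislodge them from a strict equilibrium. We claim no novelty for this way of counting, which underlies the result of [5] and is in the spirit of Ellison's step-by-step evolution [4]. The device of drawing the same sample repeatedly is Young's [10]. Our contribution is to apply these ideas directly to sample paths, with no stationary distributions, resistance trees or mixing estimates, and to show that the added hypotheses are needed.

## 2 Background

This section fixes the notation and recalls the two probabilistic facts that we use.

### 2.1 Weakly acyclic games

Let $\Gamma=(N,(\mathcal A_k),(r_k))$ be a game with $N$ players, finite action sets $\mathcal A_k$, joint action set $\mathcal A=\times_k\mathcal A_k$ and payoffs $r_k:\mathcal A\to\mathbb R$. A joint action $a^*$ is a *strict Nash equilibrium* if each $a_k^*$ is the only best response to $a^*_{-k}$.

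The *best response graph* has vertex set $\mathcal A$. It has an edge $a\to b$ when $a$ and $b$ differ in the action of exactly one player $k$, and $b_k$ is a best response to $a_{-k}$. Its sinks are the strict Nash equilibria. The game is *weakly acyclic* if a sink can be reached from every vertex. In that case $L=L(\Gamma)$ denotes the largest distance from a vertex to the set of sinks.

### 2.2 The Borel–Cantelli lemmas

**(BC1)** If $\sum_n\mathbb P[E_n]<\infty$, then w.p.1 only finitely many of the events $E_n$ occur.

**(BC2)** Let $(\mathcal G_n)$ be a filtration and let $E_n\in\mathcal G_{n+1}$. If $\mathbb P[E_n\mid\mathcal G_n]\ge x_n$ for constants $x_n\ge0$ with $\sum_n x_n=\infty$, then w.p.1 infinitely many $E_n$ occur.

The second statement holds because the probability that no $E_i$ with $i\ge n$ occurs is at most $\prod_{i\ge n}(1-x_i)=0$.

## 3 Independent adaptive learning

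This section describes the process and the claim made in [7], and then proves the corrected theorem.

### 3.1 The learning process

Fix integers $1\le K\le m$. At times $t\le m$ the players choose their actions independently and uniformly. For $t>m$, the *history* is
$$H_t=(a(t-m),\dots,a(t-1)).$$
We write $[a]$ for the constant history $(a,\dots,a)$.

At time $t>m$, each player $k$ draws a uniformly random *sample* of $K$ of the last $m$ times. For each action $u\in\mathcal A_k$, it computes its average payoff $EP(u)$ over the sampled times at which it played $u$. If there are none, $EP(u)=-\infty$. The maximizers of $EP$ are the *greedy* actions for that sample. The player then either *explores*, choosing an action by some other rule, or chooses uniformly among the greedy actions.

Let $\mathcal F_t$ record everything that happened before time $t$. Given $\mathcal F_t$, the players make their choices at time $t$ independently. The *strategy* $\sigma_k(t)$ is the law of $a_k(t)$ given $\mathcal F_t$. Note that **a constant history persists for as long as nobody explores**, since each player then remembers only one action.

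A policy is *GLIE* [9] if, w.p.1, it plays every action infinitely often and its probability of playing a greedy action tends to 1. Theorem 3.1 of [7] is the following assertion.

**Claim (Melo and Lopes).** *In a weakly acyclic game with $K\le m/(L+2)$, each learner that uses a GLIE policy converges w.p.1 to a best response to the strategies of the others.*

Since every action is played infinitely often, convergence here refers to strategies rather than realized actions. The Claim then implies that, w.p.1, every limit point of $\sigma(t)=(\sigma_k(t))_k$ is a Nash equilibrium. Section 4 refutes this consequence.

### 3.2 Convergence of the learning process

We first specify the exploration policies that the theorem covers. Let $\lambda_k(t,u)$ be the probability, given $\mathcal F_t$ and its sample, that player $k$ explores and plays $u$ at time $t$.

**Definition 3.1 (Balanced exploration).** *Let $\varepsilon_t\in[0,1]$ be constants with $\varepsilon_t\to0$ and $\sum_t\varepsilon_t=\infty$. Exploration is* balanced with rate $\varepsilon_t$ *if there is a constant $c>0$ such that, for all $k$, all $u\in\mathcal A_k$ and all $t>m$,*
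$$\lambda_k(t,u)\ge c\,\varepsilon_t\qquad\text{and}\qquad\sum_{v\in\mathcal A_k}\lambda_k(t,v)\le\varepsilon_t .$$

Balanced policies are GLIE, by (BC2). The standard example is *$\varepsilon_t$-greedy* exploration, where $\lambda_k(t,u)=\varepsilon_t/|\mathcal A_k|$.

We say that the process is *settled at $a^*$* at time $t$ if, for every player $k$ and every sample it could draw, $a_k^*$ is the only greedy action. In that case $\sigma_k(t)$ gives probability at least $1-\varepsilon_t$ to $a^*_k$.

**Theorem 3.1.** *Let $\Gamma$ be weakly acyclic, let $2\le K\le m/2$, and let exploration be balanced with rate $\varepsilon_t$.*

*(a) The probability that the process is settled at a strict Nash equilibrium at time $t$ tends to 1.*

*(b) If $\sum_t\varepsilon_t^2<\infty$, then w.p.1 there is a strict Nash equilibrium $a^*$ at which the process is settled for all large $t$. In particular, each $\sigma_k(t)$ converges to $a_k^*$, the unique best response to the limit strategies of the other players.*

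PROOF. Fix $t_0>2m$ such that $\varepsilon_t\le1/2$ for all $t\ge t_0$. Following Young, call $[a^*]$ a *convention* when $a^*$ is a strict Nash equilibrium.

**Step 1: a greedy joint action can fill the history.** Let $t\ge t_0$, and suppose that each $b_k$ is greedy for player $k$'s sample $\{t-K,\dots,t-1\}$. We show that, given $\mathcal F_t$, with probability at least
$$p=\Big(2^N\tbinom mK^N|\mathcal A|\Big)^{-m}$$
nobody explores at times $t,\dots,t+m-1$ and $H_{t+m}=[b]$.

At the first $K$ of these times, let each player $k$ draw the sample $\{t-K,\dots,t-1\}$ and choose $b_k$ without exploring. This sample remains available because $2K\le m$. At the other $m-K$ times, let it draw $\{t,\dots,t+K-1\}$, where its only action was $b_k$, and again not explore. At each time, player $k$ behaves as prescribed with conditional probability at least $1/\big(2\binom mK|\mathcal A_k|\big)$. Multiplying these bounds gives $p$.

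**Step 2: conventions are reached.** Divide time into *stages* $[t_n,t_{n+1})$. Given $t_n$, let $t_n'$ be the first time with $\sum_{t_n\le t<t_n'}\varepsilon_t\ge1$, and put $t_{n+1}=t_n'+m$.

The sum of $\varepsilon_t$ over a stage is at most $m+2$, and $1-x\ge4^{-x}$ on $[0,1/2]$. Hence, given the past, the probability that nobody explores during a prescribed subinterval of a stage is at least $q=4^{-N(m+2)}$.

Write $X_n=H_{t_n}$. Given $\mathcal F_{t_n}$, each of the following transitions from $X_n$ to $X_{n+1}$ has probability at least $\eta=c\,2^{-N}pq^2$:

1. from an arbitrary history to some constant history;
2. from $[a]$ to $[a]$;
3. from $[a]$ to $[b]$, where $b$ differs from $a$ in the action of exactly one player $k$ and $r_k(b)\ge r_k(a)$.

For transition 1, apply Step 1 at time $t_n$ and let nobody explore afterwards. For transition 2, let nobody explore. These events have probability at least $pq$ and $q$, and both bounds exceed $\eta$ because $c\le1$.

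For transition 3, fix $s\in[t_n,t_n')$. Let nobody explore during $[t_n,s)$, and let player $k$ alone explore at time $s$, playing $b_k$. The last $K$ plays are now $a,\dots,a,b$. For this sample $b_k$ is greedy, since $r_k(b)\ge r_k(a)$, and every other player $j$ has played only $a_j=b_j$. Apply Step 1 at time $s+1$, and let nobody explore in the rest of the stage. This event leads to $X_{n+1}=[b]$ and has probability at least
$$q\cdot c\,\varepsilon_s2^{-N}\cdot p\cdot q=\eta\,\varepsilon_s .$$
The events for different $s$ are disjoint, so their union has probability at least $\eta$.

By weak acyclicity, one transition of type 1, followed by at most $L$ of type 3 and padded with transitions of type 2, leads to a convention in $L+1$ stages. So, whatever the past, $X_{n+L+1}$ is a convention with probability at least $\delta=\eta^{L+1}$. Consequently, for all $n$ and $j$,
$$\mathbb P\big[\text{none of }X_n,\dots,X_{n+j(L+1)}\text{ is a convention}\big]\le(1-\delta)^j.\tag{1}$$

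**Step 3: isolated explorations are harmless.** Say that there is a *collision* at time $t$ if some player explores at time $t$ and, in addition, either another player explores at time $t$ or some player (possibly the same one) explored at one of the preceding $m$ times. A union bound over pairs of explorations gives, for $t\ge t_0$,
$$\mathbb P[\text{collision at time }t]\le N^2\varepsilon_t\sum_{s=t-m}^{t}\varepsilon_s.\tag{2}$$

We claim that *if $H_s=[a^*]$ is a convention and there is no collision in $[s,t)$, then the process is settled at $a^*$ at time $t$.*

Use induction on $t\ge s$. The process was settled at $a^*$ throughout $[s,t)$, so every departure from $a^*$ in that interval was an exploration. As there was no collision, $H_t$ differs from $[a^*]$ in at most one action of one player.

A player $j$ who did not depart remembers only $a_j^*$, which is therefore its only greedy action. If player $k$ departed once, to $u$, then it faced $a^*_{-k}$ throughout $H_t$. Since $K\ge2$, each of its samples contains $a_k^*$, and
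$$EP(a_k^*)=r_k(a^*)>r_k(a^*_{-k},u)\ge EP(u).$$
This proves the claim.

**Step 4: conclusion.** Suppose that $\sum_t\varepsilon_t^2<\infty$. Since $2\varepsilon_s\varepsilon_t\le\varepsilon_s^2+\varepsilon_t^2$, the bounds (2) are summable. By (BC1), there are w.p.1 only finitely many collisions. By (1), w.p.1 infinitely many $X_n$ are conventions. Applying Step 3 to a convention that occurs after the last collision proves (b).

For (a), let $\beta_n$ be the probability of a collision during stage $n$. By (2),
$$\beta_n\le N^2(m+1)(m+2)\sup_{s\ge t_n-m}\varepsilon_s\longrightarrow0 .$$
Let $t$ lie in stage $n\ge j(L+1)$. By (1) and Step 3, the probability that the process is not settled at a strict Nash equilibrium at time $t$ is at most
$$(1-\delta)^j+\sum_{i=n-j(L+1)}^{n}\beta_i .$$
Let $t\to\infty$ and then $j\to\infty$. □

The condition $K\le m/(L+2)$ of [7] implies $K\le m/2$. Thus part (b) gives the conclusion of the Claim for every game and every pair $(K,m)$ with $K\ge2$ that the Claim allows. It applies, for example, to $\varepsilon_t$-greedy exploration with $\varepsilon_t=t^{-\alpha}$ and $1/2<\alpha\le1$.

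## 4 Counterexamples

Each example in this section can be taken to satisfy all the hypotheses of the Claim. Propositions 4.1, 4.2 and 4.4 show, one at a time, that the three added hypotheses cannot be dropped. Proposition 4.3 concerns Boltzmann exploration, the policy used in [7].

### 4.1 Prisoner's dilemma

Consider the game in Figure 1, taken from [7].

| | $S$ | $R$ |
|---|---|---|
| $S$ | $5,\ 5$ | $-10,\ 20$ |
| $R$ | $20,\ -10$ | $-5,\ -5$ |

Figure 1: A prisoner's dilemma.

Action $R$ is strictly dominant, so the game is weakly acyclic with $L=2$ and its only equilibrium is $(R,R)$. For $m\ge4K$, the Claim says that $\sigma(t)\to(R,R)$ w.p.1.

**Proposition 4.1.** *If $K=1$ and exploration is $\varepsilon_t$-greedy, with any rate, then $\mathbb P[a_k(t)=R]=1/2$ for all $k$ and $t$.*

PROOF. The sampled action is greedy whatever its payoff. Hence $x_t=\mathbb P[a_k(t)=R]$ satisfies $x_1=\dots=x_m=1/2$ and
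$$x_t=\frac{\varepsilon_t}2+\frac{1-\varepsilon_t}{m}\sum_{s=t-m}^{t-1}x_s\qquad(t>m).$$
The result follows by induction. □

So for $K=1$ and $\varepsilon_t=1/t$, even convergence in probability fails. Excluding $K=1$ does not save the Claim, as we show next. Call a history *bad* if some player's last $m$ actions are all $S$. That player's only greedy action is then $S$.

**Proposition 4.2.** *Let $K\le m/2$, and let exploration be $\varepsilon_t$-greedy with $\varepsilon_t\to0$ and $\sum_t\varepsilon_t^2=\infty$. Then w.p.1 the history is bad infinitely often, so $\sigma(t)$ does not converge to $(R,R)$.*

PROOF. Let $t\ge t_0$. By Step 1, which does not use $K\ge2$, the history $H_{t+m}$ is constant with conditional probability at least $p$. Every constant history other than $[(R,R)]$ is bad.

From $[(R,R)]$, both players explore and play $S$ at time $t+m$ with probability $\varepsilon_{t+m}^2/4$. Since $5>-5$, action $S$ is then greedy for both players on the last $K$ plays. By Step 1 again, $H_{t+2m+1}=[(S,S)]$ with conditional probability at least $p$.

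So, given $\mathcal F_t$, one of $H_{t+m}$ and $H_{t+2m+1}$ is bad with probability at least $p^2\varepsilon_{t+m}^2/4$. These bounds have infinite sum along some residue class of $t$ modulo $2m+1$. Apply (BC2) along that class. □

The GLIE rate $\varepsilon_t=t^{-1/2}$ therefore refutes the Claim for every $K$ and every $m\ge4K$. The summability condition in Theorem 3.1(b) is also exact. In this game, with $2\le K\le m/2$ and balanced $\varepsilon_t$-greedy exploration, convergence to equilibrium has probability 1 if $\sum_t\varepsilon_t^2<\infty$ and probability 0 otherwise.

### 4.2 A prisoner's dilemma with Boltzmann exploration

Under Boltzmann exploration, action $u$ is played with probability proportional to $e^{EP(u)/T_t}$, where the temperatures $T_t$ are constants decreasing to 0. Melo and Lopes allow unsampled actions to be valued at a large negative number in place of $-\infty$. We therefore give them the value $-M$, for any fixed $0<M\le\infty$.

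Consider the game in Figure 2, where $K$ is the sample size. Again $R$ is strictly dominant and $L=2$.

| | $S$ | $R$ |
|---|---|---|
| $S$ | $K,\ K$ | $0,\ K+1$ |
| $R$ | $K+1,\ 0$ | $1,\ 1$ |

Figure 2: A prisoner's dilemma adapted to the sample size.

**Proposition 4.3.** *Let $2\le K\le m/2$. If Boltzmann exploration is GLIE in this game, then w.p.1 the history is bad infinitely often, so $\sigma(t)$ does not converge to $(R,R)$.*

PROOF. Put $\theta_t=e^{-1/T_t}$. An action whose value trails that of the other by $d\ge0$ is played with probability $\theta_t^d/(1+\theta_t^d)$. This lies between $\theta_t^d/2$ and $\min(\theta_t^d,1/2)$.

The initial history is $[(S,S)]$ with positive probability. While it lasts, $R$ trails by $M+K$. If $\sum_t\theta_t^{M+K}$ were finite, this history would last forever with positive probability. So GLIE forces $M<\infty$ and $\sum_t\theta_t^{M+K}=\infty$.

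Each greedy action is played with probability at least $1/2$. The samples prescribed in Step 1 therefore still make $H_{t+m}$ constant with conditional probability at least $p$. If this history is not bad, it is $[(R,R)]$. In that case, for the next $m$ times, let both players sample their last $K$ plays and play $(S,R)$.

Player 2 is always choosing a greedy action. For player 1, action $S$ trails by $M+1$ the first time, trails by 1 the next $K-1$ times, and is greedy afterwards. As $\theta_t$ decreases, this sequence of plays has conditional probability at least $p\,\theta_{t+2m}^{M+K}$.

Thus, given $\mathcal F_t$, one of $H_{t+m}$ and $H_{t+2m}$ is bad with probability at least $p^2\theta_{t+2m}^{M+K}$. Apply (BC2) along a residue class modulo $2m$ on which these bounds have infinite sum. At each bad history, some player plays $S$ with probability at least $1/2$. □

### 4.3 A cyclic game with an exit

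Bergin and Lipman [1] showed that state-dependent mutation rates can change the long-run outcome of an evolutionary process. The last example uses the same effect.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | $1,\ 0$ | $0,\ 1$ | $1,\ 4$ |
| **2** | $0,\ 1$ | $1,\ 0$ | $0,\ -1$ |

Figure 3: Matching pennies with a third column.

The game in Figure 3 is weakly acyclic, with sink $(1,3)$ and $L=3$. Every Nash equilibrium gives positive probability to column 3. Otherwise it would be the uniform equilibrium of the first two columns, against which column 3 earns $3/2>1/2$.

Let $K\ge2$, $m\ge5K$ and $\varepsilon_t=1/t$. Player 1 is $\varepsilon_t$-greedy. Player 2 explores each column with probability $\varepsilon_t/3$, except that it explores column 3 only when $H_t=[(2,1)]$. It can recognize this history from its own actions and payoffs.

**Proposition 4.4.** *These policies are GLIE. With positive probability, no limit point of $\sigma(t)$ is a Nash equilibrium.*

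PROOF. The policies are greedy in the limit. By (BC2), every action other than column 3 is played infinitely often.

For column 3, suppose that it does not appear in $X_n$. Each move in
$$(1,1)\to(1,2)\to(2,2)\to(2,1)$$
benefits the mover and avoids column 3. The estimates of Step 2 therefore apply with $c=1/3$, and $X_{n+4}=[(2,1)]$ with conditional probability at least $\eta^4$. From there, summing over the time of the first exploration, column 3 is explored in the next stage with probability at least $cq\ge\eta$.

So, given $\mathcal F_{t_n}$, with probability at least $\eta^5$ column 3 either appears in $X_n$ or is played within five stages. By (BC2), it is played infinitely often.

For the second assertion, condition on the event $H_{m+1}=[(2,1)]$, which has positive probability. Until $(1,3)$ is played, column 3 earns only $-1$, so it is greedy only for a sample containing no other column. It is explored only when it is absent from the history. Since $K\ge2$, induction shows that, until $(1,3)$ is played, column 3 appears at most once in each history and is never greedy.

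The first play of $(1,3)$ thus requires both players to explore simultaneously from $[(2,1)]$. The probability that this ever happens is at most $\sum_{t>m}t^{-2}<1$. If it never happens, $\sigma_2(t)$ gives probability at most $\varepsilon_t/3$ to column 3 for all $t>m$. Every limit point of $\sigma(t)$ then gives it probability 0, and so is not an equilibrium. □

## 5 Conclusions

The GLIE property alone does not make independent adaptive learners converge in weakly acyclic games. The conclusion stated by Melo and Lopes does hold when $2\le K\le m/2$ and exploration is balanced with a square-summable rate. Divergence of $\sum_t\varepsilon_t$ supplies the single explorations that lead to an equilibrium, and convergence of $\sum_t\varepsilon_t^2$ eventually removes the pairs of explorations that could upset it. Without square summability, convergence in probability survives but almost sure convergence can fail.

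The proof uses only the inequality $r_k(b)\ge r_k(a)$ along an edge. It therefore covers every game in which a strict equilibrium can be reached from each joint action by unilateral moves that do not hurt the mover. We have not determined when Boltzmann exploration converges in probability.
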